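# Minimum HGR Correlation Principle: From Least Squares to Additive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the pairwise marginals of a categorical vector $\mathbf X$ and a binary label $Y$ are fixed, when can their Hirschfeld-Gebelein-Rényi (HGR) maximal correlation be as small as the correlation that separable functions of $\mathbf X$ already achieve? Farnia, Razaviyayn, Kannan and Tse computed this lower bound and proved that it is tight exactly when the marginals admit a distribution with additive $\mathbb E[Y\mid\mathbf X]$. We derive both results by completing a square and applying Pythagoras' identity. The same argument gives the exact gap to the bound. We then show that their computational test for tightness is sufficient but not necessary, and prove a corrected version. Finally, we give a short proof, with an explicit radius, that the bound is tight near the uniform distribution.

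## I. Introduction

The Pearson coefficient $\rho(X,Y)$ detects only linear dependence. Maximizing it over transformations of the two variables gives the HGR maximal correlation [1]–[3],
$$
\rho_m(X,Y)\triangleq\sup_{f,g}\ \mathbb E[f(X)g(Y)],\tag{1}
$$
where $f(X)$ and $g(Y)$ are *standardized*, that is, have mean zero and variance one. Throughout, an empty supremum of correlations is zero.

When only low order statistics are known, one may choose a model by maximizing entropy [4] or by minimizing mutual information [5]. Farnia, Razaviyayn, Kannan and Tse [6] proposed minimizing $\rho_m$ instead. Their main result (Theorem 3 of [6], with the bound computed in their Theorem 2) answers the following.

**Question:** For which pairwise marginals of $(X_1,\dots,X_p,Y)$ does the minimum of $\rho_m(\mathbf X,Y)$ equal the lower bound obtained from functions $f(\mathbf X)=\sum_i\xi_i(X_i)$?

In [6], the bound is evaluated through a Lagrangian dual with two multipliers, column space arguments and three pseudoinverse identities. Tightness is then decided separately, from the equality case of the Cauchy-Schwarz inequality. We know of no other proof. Razaviyayn, Farnia and Tse [7] quote the result from [6] and use it for classification, and Farnia and Tse [8] develop the related minimax view of least squares.

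Our proof uses none of these steps. It expresses both the bound and $\rho_m$ as least squares errors and subtracts one from the other. The ingredients are classical. Lemma 1 below underlies the multiple correlation coefficient, the correlation ratio [3], and the method of Breiman and Friedman [9]. Links between maximal correlation and linearity of regression are studied in [10]. The least squares reading of the quadratic program appears in [6], and a formula for $\rho_m$ with binary $Y$ appears in [7, Lemma 1]. Our contribution is to obtain the whole characterization from the one lemma.

Section II proves the lemma and records the Gaussian case. Section III treats the discrete case. Our theorems are numbered as in [6] and need no additional hypotheses, with one exception: the "only if" half of Theorem 4 of [6] is false as stated. We prove a corrected statement and give a counterexample to the original.

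## II. Correlation as least squares: continuous setting

Let $(\mathbf X,Y)$ have any distribution with $\sigma^2\triangleq\operatorname{Var}(Y)\in(0,\infty)$. For a linear space $\mathcal V$ of square integrable functions of $\mathbf X$ that contains the constants, let
$$
R_{\mathcal V}\triangleq\sup\{\rho(f(\mathbf X),Y): f\in\mathcal V\text{ standardized}\}.
$$

**Lemma 1.** $\displaystyle\ \inf_{v\in\mathcal V}\mathbb E\big[(Y-v(\mathbf X))^2\big]=\sigma^2\big(1-R_{\mathcal V}^2\big).$

*Proof.* If every member of $\mathcal V$ is almost surely constant, both sides equal $\sigma^2$. Otherwise, up to null sets, $\mathcal V$ consists of the functions $a+bf$ with $a,b\in\mathbb R$ and $f\in\mathcal V$ standardized. With $r=\rho(f(\mathbf X),Y)$,
$$
\mathbb E\big[(Y-a-bf(\mathbf X))^2\big]=\sigma^2(1-r^2)+(a-\mathbb EY)^2+(b-\sigma r)^2 .
$$
Minimize over $a$ and $b$, and then over $f$. Since $-f$ is admissible whenever $f$ is, $\sup r^2=R_{\mathcal V}^2$. ∎

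Taking $\mathcal V$ to be the affine functions gives a lower bound on $\rho_m$ that depends only on two moments. The Gaussian distribution attains it.

**Theorem 1.** *Among distributions of $(\mathbf X,Y)$ on $\mathbb R^{p+1}$ with prescribed first and second moments and $\sigma^2>0$, the Gaussian one minimizes $\rho_m(\mathbf X,Y)$.*

This theorem is not used below. For completeness, the Appendix proves it by Lancaster's method [11].

## III. Correlation as least squares: discrete setting

Let $\mathbf X\in\mathbb X^p$ with $\mathbb X=\{1,\dots,m\}$, and let $Y\in\{0,1\}$. Let $\mathcal C\ne\emptyset$ be the class of distributions with prescribed marginals for all pairs $(X_i,X_j)$ and $(X_i,Y)$. We assume $\sigma^2=\mathbb P(Y=0)\mathbb P(Y=1)>0$, so that $Y$ can be standardized. Zero probabilities are otherwise allowed.

Let $\mathcal F$ be the space of *separable* functions $\sum_i\xi_i(x_i)$, and let $\mathcal A$ be the space of all real functions on $\mathbb X^p$. The lower bound $\rho_m^{\rm lb}$ is defined by restricting (1) to $f\in\mathcal F$. The only standardized functions of $Y$ are $\pm(Y-\mathbb EY)/\sigma$, so
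$$
\rho_m^{\rm lb}=R_{\mathcal F},\qquad \rho_m=R_{\mathcal A}.\tag{2}
$$

Let $\mathbf w(\mathbf x)\in\{0,1\}^{pm}$ have entries $w_{ik}=\mathbb I(x_i=k)$. The pairwise marginals determine
$$
\mathbf Q\triangleq\mathbb E[\mathbf w\mathbf w^T],\qquad \mathbf d\triangleq\mathbb E[(2Y-1)\mathbf w].
$$
As $\mathbf z$ ranges over $\mathbb R^{pm}$, the function $f_{\mathbf z}\triangleq\frac12-\mathbf z^T\mathbf w$ ranges over $\mathcal F$. Expanding the square shows that, for every $\mathbb P\in\mathcal C$,
$$
\mathbb E_{\mathbb P}\big[(Y-f_{\mathbf z}(\mathbf X))^2\big]=\mathbf z^T\mathbf Q\mathbf z+\mathbf d^T\mathbf z+\tfrac14 .\tag{3}
$$
Let $\gamma^{\rm lb}$ be the minimum of (3). It is attained, because this is a finite dimensional least squares problem. For any minimizer $\mathbf z^*$ we call $\ell=f_{\mathbf z^*}$ a *fit*. By (3), the fits are the same for all distributions in $\mathcal C$.

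**Theorem 2.** *For every $\mathbb P\in\mathcal C$,*
$$
\rho_m^{\rm lb}=\sqrt{1-\gamma^{\rm lb}/\sigma^2}.
$$

*Proof.* By (2) and (3), this is Lemma 1 with $\mathcal V=\mathcal F$. ∎

Thus $\rho_m^{\rm lb}$ is constant on $\mathcal C$. We call it *tight* if it equals $\min_{\mathbb P\in\mathcal C}\rho_m$. We call $\mathbb P$ *additive* if $\eta\triangleq\mathbb E_{\mathbb P}[Y\mid\mathbf X]$ agrees almost surely with a separable function. The main result follows.

**Theorem 3.** *For every $\mathbb P\in\mathcal C$ and every fit $\ell$,*
$$
\sigma^2\big(\rho_m^2-(\rho_m^{\rm lb})^2\big)=\min_{f\in\mathcal F}\mathbb E_{\mathbb P}\big[(\eta-f)^2\big]=\mathbb E_{\mathbb P}\big[(\eta-\ell)^2\big].\tag{4}
$$
*Hence the distributions attaining the bound are exactly the additive ones. In particular, the bound is tight if and only if $\mathcal C$ contains an additive distribution, and every such distribution minimizes $\rho_m$ over $\mathcal C$.*

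*Proof.* Since $Y-\eta$ is orthogonal to every function $f$ of $\mathbf X$,
$$
\mathbb E\big[(Y-f)^2\big]=\mathbb E\big[(Y-\eta)^2\big]+\mathbb E\big[(\eta-f)^2\big].\tag{5}
$$
Minimize (5) over $\mathcal A$ and over $\mathcal F$. By Lemma 1 and (2),
$$
\begin{aligned}
\sigma^2\big(1-\rho_m^2\big)&=\mathbb E\big[(Y-\eta)^2\big],\\
\sigma^2\big(1-(\rho_m^{\rm lb})^2\big)&=\mathbb E\big[(Y-\eta)^2\big]+\min_{f\in\mathcal F}\mathbb E\big[(\eta-f)^2\big],
\end{aligned}
$$
and the last minimum is attained at $\ell$. Subtracting gives (4), which vanishes exactly when $\mathbb P$ is additive. ∎

The minimum of $\rho_m$ over $\mathcal C$ does exist. Indeed, $\mathcal C$ is compact, and
$$
\mathbb E[(Y-\eta)^2]=\sum_{\mathbf x}\frac{\mathbb P(\mathbf x,0)\,\mathbb P(\mathbf x,1)}{\mathbb P(\mathbf x,0)+\mathbb P(\mathbf x,1)},\qquad \tfrac00\triangleq0,
$$
is continuous in $\mathbb P$.

This completes the proof of the main result. We next ask how to recognize tightness from a fit. Following [6], put $h(\mathbf z)\triangleq\sum_i\max_k z_{ik}$. The construction in part (a) below also comes from [6].

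**Theorem 4.**

*(a) Let $\ell$ be any fit. The bound is tight if and only if $0\le\ell(\mathbf X)\le1$ almost surely under some $\mathbb P\in\mathcal C$. In that case, keeping the law of $\mathbf X$ and redrawing $Y$ as $\mathrm{Bernoulli}(\ell(\mathbf X))$ gives an additive member of $\mathcal C$.*

*(b) Some minimizer $\mathbf z^*$ of (3) satisfies*
$$
h(\mathbf z^*)\le\tfrac12,\qquad h(-\mathbf z^*)\le\tfrac12\tag{6}
$$
*if and only if some $\mathbb P\in\mathcal C$ has $\eta=f(\mathbf X)$ almost surely for a separable $f$ that maps all of $\mathbb X^p$ into $[0,1]$.*

*Proof.* (a) If the bound is tight, (4) gives a $\mathbb P\in\mathcal C$ under which $\ell=\eta\in[0,1]$ almost surely. Conversely, suppose $0\le\ell(\mathbf X)\le1$ almost surely under $\mathbb P\in\mathcal C$. The gradient of (3) vanishes at a minimizer, so
$$
\mathbb E_{\mathbb P}[Y\,\mathbf w(\mathbf X)]=\mathbb E_{\mathbb P}[\ell(\mathbf X)\,\mathbf w(\mathbf X)].\tag{7}
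$$
The two sides list the probabilities of $\{X_i=k,\,Y=1\}$ before and after redrawing. The law of $\mathbf X$ is unchanged, so the new distribution lies in $\mathcal C$. It is additive, and Theorem 3 gives tightness.

(b) The least and greatest values of $f_{\mathbf z}$ on $\mathbb X^p$ are $\frac12-h(\mathbf z)$ and $\frac12+h(-\mathbf z)$. Thus (6) says that the fit $f_{\mathbf z^*}$ maps $\mathbb X^p$ into $[0,1]$. Given such a fit, apply (a) to any $\mathbb P\in\mathcal C$. Conversely, a separable $f$ that equals $\eta$ almost surely is a fit, by (5). ∎

So (6) always implies tightness. The converse holds whenever some minimizer of $\rho_m$ gives positive probability to every $\mathbf x$, because (4) then forces $\ell=\eta$ everywhere. Remark 1 shows that the converse can fail otherwise.

Finally, we show that tightness occurs on a set of positive Lebesgue measure. In [6] this is deduced from a rank computation and the continuity of the pseudoinverse. We use instead the standard kernel of the Hájek projection [12], which also gives an explicit radius.

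**Theorem 5.** *Let $m\ge2$ and $D=1+p(m-1)$, and let $\mathbb U$ be the uniform distribution on $\mathbb X^p\times\{0,1\}$. If $\|\mathbb P-\mathbb U\|_1\le 1/(2D)$, then some additive distribution has the same pairwise marginals as $\mathbb P$.*

*Proof.* Let $\ell$ be a fit for $\mathbb P$, and let $M=\max_{\mathbf x}|\ell(\mathbf x)-\frac12|$ be attained at $\mathbf a$. Define
$$
K(\mathbf x)=1+\sum_{i=1}^p\big(m\,\mathbb I(x_i=a_i)-1\big).
$$
Then $K\in\mathcal F$ and $|K|\le D$. Under $\mathbb U$ the coordinates are independent, so $\mathbb E_{\mathbb U}[K\,\xi(X_i)]=\xi(a_i)$ for every function $\xi$, and $\mathbb E_{\mathbb U}[KY]=\frac12$. Therefore
$$
\mathbb E_{\mathbb U}[K(\ell-Y)]=\ell(\mathbf a)-\tfrac12,
$$
while $\mathbb E_{\mathbb P}[K(\ell-Y)]=0$ by (7). Since $|\ell-Y|\le M+\frac12$, comparing the two expectations gives
$$
M\le\|\mathbb P-\mathbb U\|_1\,D\,\big(M+\tfrac12\big)\le\tfrac M2+\tfrac14 .
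$$
Hence $M\le\frac12$, and Theorem 4(a) applies. ∎

We close with two remarks on the test (6).

**Remark 1.** Theorem 4 of [6] asserts that (6) is also necessary for tightness. For a counterexample, take $p=3$, label the alphabet $\{0,1\}$, and put $s=x_1+x_2+x_3$. Let $\mathbf X$ be uniform on the seven points with $s\le2$, and let
$$
\mathbb P(Y=1\mid\mathbf X=\mathbf x)=\frac{1+4s}{10}\in\{0.1,\,0.5,\,0.9\}.
$$
This distribution is additive, so the bound for its class is tight. By (4), every fit equals $(1+4s)/10$ on the seven points. The values at the origin and the three unit vectors determine a separable function, so every fit equals $1.3$ at $(1,1,1)$. Thus $h(-\mathbf z^*)=0.8>\frac12$ for every minimizer $\mathbf z^*$.

The marginals here are not degenerate. Adding $(-1)^{s+1}/100$ to each $\mathbb P(\mathbf x,y)$ makes all sixteen probabilities positive. It also preserves every pairwise marginal, since each of them sums over at least one $x_i$.

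**Remark 2.** The necessity argument in [6] treats the additive function as a conditional probability at the points where it is largest and smallest. Those points may have probability zero, as $(1,1,1)$ does above. The polynomial time test (6) therefore decides the stronger property in Theorem 4(b). Theorem 4(a) characterizes tightness exactly, but we do not claim that its condition can be checked in polynomial time.

## References

[1] H. O. Hirschfeld, "A connection between correlation and contingency," *Proc. Cambridge Philos. Soc.*, vol. 31, pp. 520–524, 1935.

[2] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *ZAMM*, vol. 21, pp. 364–379, 1941.

[3] A. Rényi, "On measures of dependence," *Acta Math. Acad. Sci. Hungar.*, vol. 10, pp. 441–451, 1959.

[4] E. T. Jaynes, "Information theory and statistical mechanics," *Phys. Rev.*, vol. 106, pp. 620–630, 1957.

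[5] A. Globerson and N. Tishby, "The minimum information principle for discriminative learning," *Proc. UAI*, pp. 193–200, 2004.

[6] F. Farnia, M. Razaviyayn, S. Kannan, and D. Tse, "Minimum HGR correlation principle: From marginals to joint distribution," arXiv:1504.06010, 2015.

[7] M. Razaviyayn, F. Farnia, and D. Tse, "Discrete Rényi classifiers," arXiv:1511.01764, 2015.

[8] F. Farnia and D. Tse, "A minimax approach to supervised learning," arXiv:1606.02206, 2016.

[9] L. Breiman and J. H. Friedman, "Estimating optimal transformations for multiple regression and correlation," *J. Amer. Statist. Assoc.*, vol. 80, pp. 580–598, 1985.

[10] A. Dembo, A. Kagan, and L. A. Shepp, "Remarks on the maximum correlation coefficient," *Bernoulli*, vol. 7, pp. 343–350, 2001.

[11] H. O. Lancaster, "Some properties of the bivariate normal distribution considered in the form of a contingency table," *Biometrika*, vol. 44, pp. 289–292, 1957.

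[12] J. Hájek, "Asymptotic normality of simple linear rank statistics under alternatives," *Ann. Math. Statist.*, vol. 39, pp. 325–346, 1968.

## IV. Appendix

### A. Proof of Theorem 1

Normalize so that $\mathbb EY=0$ and $\sigma=1$. Let $r=R_{\mathcal V}$, where $\mathcal V$ is the space of affine functions of $\mathbf X$. Then $r$ depends only on the prescribed moments, and $\rho_m\ge r$ for every feasible distribution. It remains to show $\rho_m\le r$ for the Gaussian one.

Let $\ell(\mathbf X)$ be the best affine predictor of $Y$. The residual $Y-\ell(\mathbf X)$ is centered, uncorrelated with $\mathbf X$, and jointly Gaussian with it, hence independent of it. Its variance is $1-r^2$ by Lemma 1, so $\ell(\mathbf X)\sim N(0,r^2)$. If $r=0$, then $Y$ is independent of $\mathbf X$ and $\rho_m=0$. Otherwise $L=\ell(\mathbf X)/r$ is standard normal, and
$$
\mathbb E\big[e^{tY-t^2/2}\,\big|\,\mathbf X\big]=e^{trL-t^2r^2/2}.
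$$

We use the standard fact that the Hermite polynomials, defined by $e^{ty-t^2/2}=\sum_{k\ge0}H_k(y)\,t^k/\sqrt{k!}$, form an orthonormal basis of $L^2(N(0,1))$. Comparing powers of $t$ gives $\mathbb E[H_k(Y)\mid\mathbf X]=r^kH_k(L)$. A standardized $g$ has the form $\sum_{k\ge1}c_kH_k$ with $\sum_k c_k^2=1$. Hence, for every standardized $f$,
$$
\big(\mathbb E[f(\mathbf X)g(Y)]\big)^2\le\mathbb E\Big[\big(\mathbb E[g(Y)\mid\mathbf X]\big)^2\Big]=\sum_{k\ge1}c_k^2r^{2k}\le r^2 .\qquad∎
$$
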